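# How Much of the Local Polyak-Łojasiewicz Constant Survives a Finite Step Size in Overparametrized Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for gradient descent (GD) on two-layer linear networks with general losses bound the local Polyak-Łojasiewicz (PL) constant by the imbalance between the layers. Gradient flow conserves the imbalance, and GD is kept close to the flow by an initial step size at most of the order of the initial imbalance $\delta$. We ask what happens when the step size $\eta$ is larger. For a smooth strongly convex loss and a network with $n$ inputs, $m$ outputs and width at least $n+m$, we show that the local PL constant stays above a constant multiple of
$$\delta\,(1+\eta/\delta)^{-(n+m-2)/2}$$
whenever $\eta\lesssim\log^{-3}(1/\delta)$. Our main result is that, for $n,m\ge3$ and every $\varepsilon>0$, this bound is attained up to a factor $\delta^{-\varepsilon}$, both by the PL constant and by the actual rate of convergence. Thus a small, stable step size can turn the constant $\delta$ of gradient flow into nearly $\delta^{(n+m)/2}$. As a consequence, step size warm-up has a better worst-case linear rate than every small constant step size.

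## 1 Introduction

Two-layer linear networks are a basic model for the effect of overparametrization on optimization. They replace a strongly convex loss $\ell(W)$ by the non-convex loss $L(W_1,W_2)=\ell(W_1W_2^\top)$, which has no global PL constant. Xu et al. (2025) showed that linear convergence of GD can nevertheless be derived from the local PL constant $\mu_t=\mu\,\sigma_{\min}^2(\mathcal T_t)$. Here $\mathcal T_t$ is the weight-dependent operator that maps $\nabla\ell$ to $\nabla L$.

**Existing guarantees tie the step size to the imbalance.** The operator $\mathcal T_t$ is controlled through the imbalance $D=W_1^\top W_1-W_2^\top W_2$. If $D(0)$ has $n+m$ eigenvalues of modulus at least $\delta$, gradient flow keeps $\sigma^2_{\min}(\mathcal T_t)\ge2\delta$ forever. GD conserves $D$ only approximately. For this reason the scheduler of Xu et al. (2025) starts from a step size $O(\delta)$ and increases it slowly, although their Descent lemma allows steps of constant order from the first iteration.

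**The cost of a larger step size is unknown.** This warm-up could be an artifact of the proof, or it could protect the PL constant from real damage. We therefore ask:

> *How small can the local PL constant become when the step size satisfies the Descent lemma but exceeds the initial imbalance?*

The answer depends on the dimensions through its exponent. With $N=n+m$, it is
$$\Psi(\eta,\delta):=\delta\left(1+\frac\eta\delta\right)^{-(N-2)/2}.$$

**Table 1: Comparison with prior work, for small $\delta$ and initial loss of order one.**

| Work | Loss | Step size | Guaranteed order of $\sigma^2_{\min}(\mathcal T_t)$ |
|---|---|---|---|
| Min et al. (2021) | squared | infinitesimal | $\delta$ |
| Xu et al. (2025) | strongly convex | $O(\delta)$, then growing | $\delta$ |
| Zhang & Peyré (2026) | PL | $e^{-\Omega(1/\delta)}$ | $\delta$ |
| This work | strongly convex | $\eta\lesssim\log^{-3}(1/\delta)$ | $\Psi(\eta,\delta)$, **with optimal exponent** |

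### 1.1 Main Contribution

- We show that GD preserves the *product* of the nonzero imbalance eigenvalues up to a constant factor, even for $\eta\gg\delta$. This gives $\sigma^2_{\min}(\mathcal T_t)\gtrsim\Psi(\eta,\delta)$ for minimizers of any rank (Theorem 3.1).
- We construct losses on which GD attains this bound up to a factor $\delta^{-\varepsilon}$ and converges no faster than it predicts (Theorem 3.2). This is our main result.
- We deduce that warm-up contracts the loss by a factor $1-\Omega(\delta)$ per iteration, while no small constant step size guarantees better than $1-\delta^{2-\varepsilon}$ (§3.3).
- We show that the loss of the PL constant at $\eta\gg\delta$ already occurs for one fixed least-squares problem with small isotropic initialization (§4).

### 1.2 Related work

Conservation of the imbalance under gradient flow appears in Du et al. (2018), and Min et al. (2021) turned it into a convergence rate. Xu et al. (2023; 2025) and Zhang & Peyré (2026) extend such rates to GD by keeping the accumulated conservation error below the initial imbalance. Their results cover narrower networks than ours, but not the regime $\eta\gg\delta$. Zhang & Peyré also derive a determinant-based rate for gradient flow, as a coarse comparison for their spectral rate. We find that for GD a determinant bound is the sharp one.

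The closest lower bound that we know is due to Xiong et al. (2024). For near-isotropic asymmetric matrix sensing, they prove a linear rate proportional to the imbalance and give an example where this dependence is necessary. In our notation their rate is linear in $\delta$, whereas the slowdown in Theorem 3.2 has an exponent that grows with the dimension.

Exact conservation laws are studied by Marcotte et al. (2023) for gradient flow and in *Lost in Discretization* (2027) for finite steps. Our question concerns the size of their violation. Alimisis et al. (2025) explain warm-up through a loss-dependent smoothness constant, whereas here its benefit comes from the PL constant.

We use several known ideas. Bounds on the imbalance drift appear in Du et al. (2018) and Zhao et al. (2023). The contraction of a scalar imbalance under GD is standard (see, e.g., Wang et al., 2022). Lemma A.2 is the classical quadratic-form argument for exponential dichotomies (Coppel, 1978). Building a hard loss by convex interpolation follows Taylor et al. (2017) and Bolte & Pauwels (2022).

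**Notation.** We write $\lambda_i(A)$ and $\sigma_i(A)$ for the $i$-th largest eigenvalue and singular value, $A[i,j]$ for an entry, and $|x|$ for the Euclidean norm of a vector.

## 2 Preliminaries

We minimize $L(W_1,W_2)=\ell(W)$, where $W=W_1W_2^\top$, $W_1\in\mathbb R^{n\times h}$, $W_2\in\mathbb R^{m\times h}$ and $h\ge N$. With $G_t=\nabla\ell(W(t))$, GD reads
$$Z_{t+1}=(I-\eta_tM_t)Z_t,\qquad Z_t=\begin{bmatrix}W_1(t)\\W_2(t)\end{bmatrix},\qquad M_t=\begin{bmatrix}0&G_t\\G_t^\top&0\end{bmatrix}.\tag{1}$$

**Assumption 2.1.** The loss $\ell$ is $\mu$-strongly convex, $K$-smooth and twice differentiable, and its minimum is $\ell(W^*)=0$.

**Assumption 2.2.** The matrix $D(0)$ has $N$ nonzero eigenvalues, all of modulus at least $\delta\in(0,\frac12]$. Moreover, $\|Z_0\|_F\le R$ and $\|W^*\|_F\le R$.

The nonzero eigenvalues of $D(t)$ are those of $JP_t$, where $J=\operatorname{diag}(I_n,-I_m)$ and $P_t=Z_tZ_t^\top$. The eigenvalue condition therefore holds whenever $\sigma_N^2(Z_0)\ge\delta$. Throughout, $c$ and $C$ denote positive constants that depend only on $n,m,\mu,K,R$.

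### 2.1 Convergence rate of gradient flow

The gradient of $L$ is $\mathcal T(\nabla\ell)$, where $\mathcal T(G)=(GW_2,\,G^\top W_1)$. Since $\mathcal T^*\mathcal T(G)=W_1W_1^\top G+GW_2W_2^\top$, we have
$$\sigma^2_{\min}(\mathcal T)=\lambda_n(W_1^\top W_1)+\lambda_m(W_2^\top W_2)\ \ge\ \lambda_n(D)+\lambda_m(-D).\tag{2}$$
The PL inequality of $\ell$ then gives the local PL inequality
$$\tfrac12\|\nabla L\|_F^2\ge\mu\,\sigma^2_{\min}(\mathcal T)\,L.\tag{3}$$
Gradient flow keeps $D$ fixed, so it satisfies $L(t)\le L(0)e^{-4\mu\delta t}$.

### 2.2 Challenges when the step size exceeds the imbalance

For small step sizes $\eta_t\le\eta$, GD satisfies $\|D(t)-D(0)\|_F\le2\eta L(0)$ (Lemma A.1). Once $\eta\gg\delta$, this estimate gives no positive lower bound in (2). We replace it by a multiplicative identity, which holds for any sequence $G_t$ in (1). Let
$$S_t:=\sum_{s<t}\eta_s^2\|G_s\|_F^2.$$

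**Proposition 2.1 (Determinant of the imbalance).** *Suppose $Z_0$ has rank $N$ and $S_t<1$. Then $D(t)$ has $n$ positive and $m$ negative eigenvalues, and the product of their moduli is*
$$\det P_t=\det P_0\prod_{s<t}\det(I-\eta_s^2G_s^\top G_s)^2\ \in\ \big[(1-S_t)^2\det P_0,\ \det P_0\big].\tag{4}$$

*Proof.* A Schur complement gives $\det(I-\eta_sM_s)=\det(I-\eta_s^2G_s^\top G_s)$. The bounds follow from $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$. In particular $Z_t$ has full row rank, so $D(t)=Z_t^\top JZ_t$ has the stated signature. Finally, $|\det(JP_t)|=\det P_t$. ∎

## 3 Convergence of GD beyond the imbalance threshold

We bound the local PL constant from below in §3.1 and show that the bound is tight in §3.2. We then discuss the choice of step size in §3.3 and outline the proofs in §3.4.

### 3.1 A uniform bound on the local PL constant

**Theorem 3.1 (Linear convergence).** *Under Assumptions 2.1 and 2.2, suppose that $0<\eta_t\le\eta\le c/\log^3(1/\delta)$ for all $t$. Then, for all $t$,*
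$$\sigma^2_{\min}(\mathcal T_t)\ge c\,\Psi(\eta,\delta),\qquad L(t+1)\le\big(1-c\,\eta_t\Psi(\eta,\delta)\big)L(t).$$
*If $W^*=0$, the condition $\eta\le c$ suffices.*

The proof is in Appendix B. The bound describes a pessimistic scenario. Of the $N$ imbalance eigenvalues, $N-2$ grow to the largest size that the drift estimate allows. The remaining two, one of each sign, shrink equally to keep the product fixed.

### 3.2 Tightness of the bound

Our main result shows that GD can follow this scenario.

**Theorem 3.2 (Matching lower bound).** *Let $n,m\ge3$ and $\varepsilon\in(0,1)$. There are $\mu,K,\eta_*,\delta_*>0$, depending only on $n,m,\varepsilon$, such that the following holds for all $0<\eta\le\eta_*$ and $0<\delta\le\delta_*$.*

*There are a $C^\infty$ loss and an initialization that satisfy Assumptions 2.1 and 2.2, with $W^*=0$, $R=2$ and all nonzero eigenvalues of $D(0)$ equal to $\pm\delta$, for which GD with constant step size $\eta$ satisfies*
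$$\limsup_{t\to\infty}\sigma^2_{\min}(\mathcal T_t)\le\delta^{-\varepsilon}\,\Psi(\eta,\delta)$$
*and, for all $t\ge0$,*
$$L(t)\ge\frac{\mu}{8(1+4\eta t)^2}\exp\!\big(-\delta^{-\varepsilon}\,\Psi(\eta,\delta)\,\eta t\big).\tag{5}$$

The proof is in Appendices C and D. The loss depends on $\eta$ and $\delta$, but its condition number does not.

**The exact exponent.** Take $\eta=\delta^{\theta}$ with $\theta>0$. Over all finite condition numbers, the worst-case exponent of $\delta$ in the local PL constant is
$$1+\frac{n+m-2}{2}\max\{1-\theta,0\}.$$
For $n=m=10$ and a small fixed step size, the constant can be as small as $\delta^{10-\varepsilon}$ in order. Gradient flow keeps a constant of order $\delta$ on the same loss from the same initial point.

**The slowdown is not an instability.** By Lemma A.1, the weights remain in a ball that does not depend on $\eta$ or $\delta$. After decreasing $\eta_*$, the loss is therefore monotone, and every step satisfies the constraint $\eta\le1/K_t$ of Xu et al. (2025), where $K_t$ is their local smoothness constant. Hence their requirement that the initial step size shrink with the imbalance cannot be removed while keeping their rate.

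### 3.3 Choices of the step size

For $n,m\ge3$ we have $\eta\Psi(\eta,\delta)\le\delta^2$, and the maximum over $\eta$ is attained at $\eta\asymp\delta$. By (5), no constant step size $\eta\le\eta_*$ guarantees an asymptotic contraction factor better than $1-\delta^{2-\varepsilon}$. A growing step size does better, as the scheduler of Xu et al. (2025) already shows. We record a short variant to make the comparison self-contained.

**Proposition 3.3 (Warm-up).** *Under Assumptions 2.1 and 2.2, let $c_0$ be as in Lemma A.1, and set*
$$\eta_t=\min\Big\{c_0,\ \frac{\delta}{8\sqrt{L(0)L(t)}}\Big\}.$$
*Then $\sigma^2_{\min}(\mathcal T_t)\ge\delta$ for all $t$. For $\xi\in(0,1)$, GD reaches $L(t)\le\xi$ within $C\big(\delta^{-2}+\delta^{-1}\log(1/\xi)\big)$ iterations.*

### 3.4 Proof Sketch

Theorem 3.1 follows from (4) once $S_t$ is bounded. While $\det P_t$ is under control, a gradient $G_t$ that stays nearly constant makes the weights grow exponentially. So $G_t$ must keep changing, which forces the loss to decrease. This bounds $S_t$ and closes an induction.

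For Theorem 3.2, we first design the trajectory and then find a loss that generates it.

**Step one: realizing a trajectory.** Suppose $W(t)=r_tw_t$ and $G_t=r_tg_t$, where $r_t$ decreases to zero. If $w_t$ and $g_t$ are positively correlated and vary slowly with $\log r_t$, the trajectory comes from a strongly convex loss (Lemma C.1). A single decaying entry of $W$, which we call the clock, supplies the correlation. We are then free to steer the other rows of $W_1$ and $W_2$.

**Step two: moving imbalance between rows.** A gradient pulse followed by an opposite pulse has no net effect under gradient flow. Under GD, it shrinks the two rows involved. We use this to raise one imbalance eigenvalue to nearly $\eta$ at the expense of another. After $N-2$ such transfers, two eigenvalues carry the whole deficit. We equalize them and make their rows the clock, so that the remaining loss decays at their rate.

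## 4 A least-squares example

The losses in Theorem 3.2 are not quadratic. The next example shows that the threshold $\eta\asymp\delta$ is also present in least squares.

Let $n=m=4$, and write $w=(W[1,3],W[2,3])^\top$, $w'=(W[3,1],W[3,2])^\top$ and $\omega=W[4,4]$. Set $H=\operatorname{diag}(30,40)$, $z=(0.1,0.1)^\top$ and $|x|_H^2=x^\top Hx$. Define
$$2\ell(W)=(\omega-1)^2+|w-(1-\omega)z|_H^2+|w'-(1-\omega)z|_H^2+\sum W[i,j]^2,$$
where the sum runs over the other eleven entries. This loss is strongly convex, and its minimizer has rank one.

**Proposition 4.1.** *Let $h=8$ and $Z_0=\sqrt\delta\,I_8$. For all sufficiently small $\delta$ and all $0<\eta\le c/\log^3(1/\delta)$, GD with constant step size $\eta$ satisfies*
$$\lim_{t\to\infty}\sigma^2_{\min}(\mathcal T_t)\le C\,\delta\sqrt{\delta/\eta}.$$

The proof is in Appendix E. Together with Theorem 3.1, it shows that in this range of step sizes GD keeps a PL constant of order $\delta$ on this problem if and only if $\eta=O(\delta)$.

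## 5 Conclusion

We determined the worst-case exponent of the local PL constant of GD on wide two-layer linear networks. Above the threshold $\eta\asymp\delta$, GD still nearly preserves the product of the imbalance eigenvalues, but it can redistribute them almost as unevenly as that product allows. Warm-up prevents this redistribution. Our lower bound is a worst-case statement and does not describe typical data. The exact exponent remains open for $\min\{n,m\}\le2$, for quadratic losses, and for a prescribed condition number.

## References

- F. Alimisis, R. Islamov, A. Lucchi. Why do we need warm-up? A theoretical perspective. arXiv:2510.03164, 2025.
- D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 2018.
- J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
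- W. A. Coppel. *Dichotomies in Stability Theory*. Springer, 1978.
- S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- *Lost in Discretization: Which Conservation Laws Survive Gradient Steps?* arXiv:2612.47272, 2027.
- S. Marcotte, R. Gribonval, G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*, 2023.
- H. Min, S. Tarmoun, R. Vidal, E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.
- A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- Y. Wang, M. Chen, T. Zhao, M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.
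- N. Xiong, L. Ding, S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: The curses of symmetry and initialization. *ICLR*, 2024.
- Z. Xu, H. Min, S. Tarmoun, E. Mallada, R. Vidal. Linear convergence of gradient descent for finite width over-parametrized linear networks with general initialization. *AISTATS*, 2023.
- Z. Xu, H. Min, S. Tarmoun, E. Mallada, R. Vidal. A local Polyak-Łojasiewicz and descent lemma of gradient descent for overparametrized linear models. *TMLR*, 2025. arXiv:2505.11664.
- S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.
- B. Zhao, I. Ganev, R. Walters, R. Yu, N. Dehmamy. Symmetries, flat minima, and the conserved quantities of gradient flow. *ICLR*, 2023.

## A Preliminary lemmas

**Lemma A.1 (Descent and drift).** *Under Assumptions 2.1 and 2.2, there are $c_0\le1\le R_1$, depending only on $n,m,\mu,K,R$, with the following property. If $0<\eta_t\le c_0$ for all $t$, then $\|Z_t\|_F\le R_1$, $c_0\|G_t\|_F\le\frac15$, and*
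$$L(t+1)\le L(t)-\tfrac{\eta_t}2\|\nabla L(t)\|_F^2\le\big(1-\mu\eta_t\sigma^2_{\min}(\mathcal T_t)\big)L(t),\tag{6}$$
$$\|D(t)-D(0)\|_F\le2\sum_{s<t}\eta_s\big(L(s)-L(s+1)\big).\tag{7}$$

*Proof.* Suppose that (6) holds at all times before $t$. Since $M_sJ+JM_s=0$, we have
$$D(s+1)-D(s)=\eta_s^2\,\nabla L(s)^\top J\,\nabla L(s).$$
This gives (7), and hence $\|D(t)\|_F\le R^2+2L(0)\le C$. Since $L(t)\le L(0)$, both $W(t)$ and $G_t$ are bounded by a constant. The identity $\|Z^\top Z\|_F^2=\|D\|_F^2+4\|W\|_F^2$ then gives $\|Z_t\|_F\le R_1$, with $R_1$ independent of $c_0\le1$.

On the ball of radius $R_1+1$, the gradient $\nabla L$ is bounded by $C$ and is $C$-Lipschitz. For small $c_0$, the next step stays in this ball, and the usual Descent lemma gives the first inequality of (6) at time $t$. The second inequality is (3). ∎

**Lemma A.2 (Growth under a nearly constant gradient).** *Let $Z_s$ have rank $N$, let $\gamma=\|G_s\|_2$, and let $\lambda\in(0,\gamma)$ have distance at least $d>0$ from the spectrum of $-M_s$. If $\eta_k\gamma\le\frac15$ and $\|G_k-G_s\|_2\le d/2$ for $s\le k<t$, then*
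$$\|Z_t\|_2^2\ge\frac d\gamma\,\sigma_N^2(Z_s)\prod_{k=s}^{t-1}(1+\eta_k\lambda)^2.$$

*Proof.* Put $Q=-M_s-\lambda I$ and $F=M_s-M_k$. Then $\|Q\|_2\le2\gamma$, and $|Fx|\le\frac12|Qx|$ for every $x$. The vector
$$x_+=(I-\eta_kM_k)x=(1+\eta_k\lambda)x+\eta_k(Q+F)x$$
therefore satisfies
$$x_+^\top Qx_+\ge(1+\eta_k\lambda)^2x^\top Qx+\eta_k\big(1-\tfrac92\eta_k\gamma\big)|Qx|^2\ge(1+\eta_k\lambda)^2x^\top Qx.$$
Start from a unit eigenvector $x$ of $-M_s$ with eigenvalue $\gamma$, so that $x^\top Qx\ge d$. Write $x=Z_sy$ with $|y|\le1/\sigma_N(Z_s)$. After $t-s$ steps the vector is $Z_ty$, and $Q\preceq\gamma I$ gives the claim. ∎

## B Proof of Theorem 3.1 and Proposition 3.3

**Step one: $S_t\le\frac12$ for all $t$.** Let $\Lambda=\log(1/\delta)$, and suppose that $S_T\le\frac12$. By (4), for all $t\le T$,
$$\sigma_N^2(Z_t)\ge\sigma^2:=\frac{\delta^N}{4R_1^{2N-2}}.$$
We claim that
$$\sum_{k<T}\eta_k\|G_k\|_F^2\le C\Lambda^3.\tag{8}$$
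This implies $S_{T+1}\le C\eta\Lambda^3\le\frac12$, which closes the induction.

Let $T'$ be the smaller of $T$ and the first time at which $L\le\sigma^2$. For $k\le T$ we have $\|\nabla L(k)\|_F^2=\|M_kZ_k\|_F^2\ge2\sigma^2\|G_k\|_F^2$. By (6), the times $T'\le k<T$ therefore contribute at most $1$ to (8).

Split $[0,T')$ into epochs $[s,t)$. An epoch that starts at $s$, with $\gamma=\|G_s\|_2>0$, ends at the first $t$ with $\|G_t-G_s\|_2>\gamma/(8N)$, or at $T'$ if that comes first. Let $\Gamma=\sum_{k=s}^{t-1}\eta_k$.

The matrix $-M_s$ has at most $N/2$ positive eigenvalues. Hence some $\lambda\in[\gamma/2,\gamma)$ has distance at least $\gamma/(4N)$ from its spectrum. Lemma A.2 gives
$$\prod_{k=s}^{t-1}(1+\eta_k\gamma/2)^2\le4NR_1^2/\sigma^2,\qquad\text{so}\qquad\Gamma\le C\Lambda/\gamma.$$
Thus the epoch contributes at most $C\gamma^2\Gamma\le C\Lambda\gamma$ to (8). For the last epoch this is at most $C\Lambda$.

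For every other epoch, Cauchy–Schwarz and (6) give
$$\frac{\gamma}{8N}\le C\|Z_t-Z_s\|_F\le C\sqrt{\Gamma\,(L(s)-L(t))}.$$
Hence $\gamma^3\le C\Lambda(L(s)-L(t))$. Since $L(s)\le C\gamma^2$, we obtain $\gamma\le C\Lambda\log(L(s)/L(t))$. These epochs end before $T'$, so the logarithms sum to at most $\log(L(0)/\sigma^2)\le C\Lambda$. This proves (8).

If $W^*=0$, there is a direct argument. We have
$$\|Z_{k+1}\|_F^2=\|Z_k\|_F^2-4\eta_k\langle G_k,W(k)\rangle+\eta_k^2\|\nabla L(k)\|_F^2,$$
and $\langle G_k,W(k)\rangle\ge\|G_k\|_F^2/K$ by cocoercivity. Summing and using (6) gives $\sum_k\eta_k\|G_k\|_F^2\le C$. So $S_t\le C\eta\le\frac12$ whenever $\eta\le c$.

**Step two: from the determinant to the PL constant.** Let $a_i(t)=\lambda_i(D(t))$ for $i\le n$, and $b_j(t)=\lambda_j(-D(t))$ for $j\le m$. By (4), these numbers are positive and their product is at least a quarter of its initial value. By (7) and Weyl's inequality, each is at most $1+2\eta L(0)/\delta$ times its initial value. Therefore
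$$a_n(t)\,b_m(t)\ge\tfrac14\,\delta^2\big(1+2\eta L(0)/\delta\big)^{-(N-2)}.$$
By (2), $\sigma^2_{\min}(\mathcal T_t)\ge2\sqrt{a_n(t)b_m(t)}\ge c\,\Psi(\eta,\delta)$. The rate follows from (6). ∎

**Proof of Proposition 3.3.** For $0\le y\le x$ with $x>0$, we have $(x-y)/\sqrt x\le2(\sqrt x-\sqrt y)$. So (7) gives $\|D(t)-D(0)\|_F\le\delta/2$, and (2) gives $\sigma^2_{\min}(\mathcal T_t)\ge\delta$.

While $\eta_t<c_0$, each step decreases $\sqrt{L(t)}$ by at least $\mu\delta^2/(16\sqrt{L(0)})$, by (6). There are at most $C\delta^{-2}$ such steps. Every later step contracts the loss by a factor $1-\mu c_0\delta$. ∎

## C Realizing a trajectory by a strongly convex loss

In this appendix, $\|\cdot\|$ is the Frobenius norm. We use the following theorem of Azagra et al. (2018). For finite sets it is due to Taylor et al. (2017).

**Extension theorem.** *Let $\mathcal S$ be a subset of a Euclidean space, and let $M>0$. Suppose that values $f(x)$ and vectors $g(x)$ satisfy*
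$$f(y)-f(x)-\langle g(x),y-x\rangle\ge\tfrac1{2M}\|g(y)-g(x)\|^2\qquad\text{for all }x,y\in\mathcal S.$$
*Then some convex function on the whole space has an $M$-Lipschitz gradient and takes these values and gradients on $\mathcal S$.*

**Lemma C.1 (Realization).** *Let $B\ge1$, and let $1=r_0>r_1>\cdots$ tend to zero with $r_{t+1}\ge r_t/2$. Put $\tau_t=\log(r_t/r_{t+1})$. Suppose that $w_t,g_t\in\mathbb R^{n\times m}$ satisfy:*

1. *$\|w_t\|\le B$, $\|g_t\|\le B$ and $\langle g_t,w_t\rangle\ge\frac34$;*
2. *$\|w_{t+1}-w_t\|$ and $\|g_{t+1}-g_t\|$ are at most $\tau_t/(20B)$;*
3. *for all large $t$, $w_t=w_\infty$ and $g_t=\kappa w_\infty$, where $\kappa$ is a scalar.*

*Then there is a $C^\infty$ loss with $\nabla\ell(r_tw_t)=r_tg_t$ for all $t$. It satisfies Assumption 2.1 with $W^*=0$ and with $\mu,K$ depending only on $B$.*

*Proof.* **Inequalities along the trajectory.** Let $X,Y$ be the piecewise linear curves on $[0,1]$ with $X(r_t)=r_tw_t$, $Y(r_t)=r_tg_t$ and $X(0)=Y(0)=0$. On $(r_{t+1},r_t)$,
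$$X'=w_t+\frac{r_{t+1}}{r_t-r_{t+1}}(w_t-w_{t+1}).$$
Since $\tau_t\le(r_t-r_{t+1})/r_{t+1}$, we get $\|X'-w_t\|\le1/(20B)$. Likewise $\|Y'-g_t\|\le1/(20B)$. In particular, both curves are $2B$-Lipschitz.

For $s\in(r_{k+1},r_k)$ and $r\in(r_{t+1},r_t)$, it follows that
$$\langle Y'(s),X'(r)\rangle\ge\langle g_k,w_k\rangle-B\|w_t-w_k\|-\tfrac3{20}\ge\tfrac34-\tfrac1{20}\big(4+|\log(s/r)|\big).$$
The mean of $|\log(s/r)|$ over any square $[a,b]^2$ with $a\ge0$ is at most $1$. Indeed, it equals $1$ for $a=0$, and adding the same positive number to $s$ and $r$ can only decrease it. By symmetry, the same bound holds on either side of the diagonal.

Define $f(r)=\int_0^r\langle Y,X'\rangle$. For $a,b\in[0,1]$, in either order,
$$f(b)-f(a)-\langle Y(a),X(b)-X(a)\rangle=\int_a^b\!\!\int_a^r\langle Y'(s),X'(r)\rangle\,ds\,dr\ge\frac{(b-a)^2}4.$$
Adding the inequalities for the two orders gives $\|X(b)-X(a)\|\ge|b-a|/(4B)$. So we may assign the value $f(r)$ and the gradient $Y(r)$ to the point $X(r)$. These data satisfy
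$$f(y)-f(x)-\langle g(x),y-x\rangle\ge c_1\|y-x\|^2,\qquad\|g(y)-g(x)\|\le C_1\|y-x\|,\tag{9}$$
with $c_1=1/(16B^2)$ and $C_1=8B^2$.

**Extension.** For small $r$, the data agree with those of the quadratic $\frac\kappa2\|W\|^2$. In particular, $2c_1\le\kappa\le C_1$. Let $\mathcal S$ consist of the nodes $r_tw_t$ and a closed ball around $0$, on which we prescribe this quadratic. Only finitely many nodes carry other data, and each of them satisfies (9) when paired with $0$. For a small enough ball, continuity gives (9) on $\mathcal S$ with constants $c_1/2$ and $2C_1$.

After subtracting $\frac{c_1}4\|W\|^2$, the extension theorem applies with $M=18C_1^2/c_1$. Adding this quadratic back gives an extension that is $\frac{c_1}2$-strongly convex and $(M+c_1)$-smooth.

**Smoothing.** Convolve the extension with a smooth radial probability kernel of small radius $\nu$. Both constants are preserved. The gradient is unchanged on the closed ball of half the radius, and it changes by $O(\nu)$ elsewhere.

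Finitely many nodes lie outside that ball. Around each of them, fix a smooth cutoff function that equals $1$ near the node and whose support avoids that ball and the other nodes. Restore the gradient at the node by adding the cutoff times a linear function. This changes the Hessian by $O(\nu)$. Taking $\nu$ small and subtracting the value at $0$ completes the proof. ∎

## D Proof of Theorem 3.2

We run (1) with a prescribed sequence $G_t=r_tg_t$ and apply Lemma C.1 at the end. Set
$$\rho=\delta^{\varepsilon/(2N)},\qquad\beta=\eta\rho^4,\qquad\Theta=\frac{\log(1/\rho)}{5N},\qquad B=\frac{140N^2(N+2)}\varepsilon,\qquad\eta_*=\frac1{2B^2}.$$
The symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$, uniformly in $\eta\le\eta_*$ and in $t$. We take $\delta$ sufficiently small throughout.

### D.1 Pairs, clocks and phases

Let $u_i$ and $v_j$ be the rows of $W_1$ and $W_2$. For the *pair* $(u,v)=(u_i,v_j)$, put
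$$p=\tfrac14|u+v|^2,\qquad q=\tfrac14|u-v|^2,\qquad\text{so that}\qquad W[i,j]=p-q.$$
Define the *levels* $a,b\ge0$ of $u$ and $v$ by
$$a-b=|u|^2-|v|^2,\qquad ab=|u|^2|v|^2-\langle u,v\rangle^2.$$
Then $a+b=4\sqrt{pq}$. If $u\perp v$, the levels are the squared norms.

We call $\gamma=g_t[i,j]$ the *control* of the pair. Suppose that it is the only nonzero entry in its row and column, and put $y=\eta r_t\gamma$. One step multiplies $u+v$ by $1-y$ and $u-v$ by $1+y$. Hence
$$p\mapsto(1-y)^2p,\qquad q\mapsto(1+y)^2q,\qquad(a,b)\mapsto(1-y^2)(a,b).\tag{10}$$
We refer to the factors $1-y^2$ as *damping*.

Let $r_0=1$, $r_{t+1}=(1-\eta r_t)^2r_t$ and $\tau_t=\log(r_t/r_{t+1})$. A pair with $p=r_t$ and control $1$ has $p=r_{t+1}$ after the step. We call such a pair a *clock*. We have $2\eta r_t\le\tau_t\le3\eta r_t$ and $r_t-r_{t+1}\ge\eta r_t^2$. Therefore
$$\sum_t\tau_t^2\le1,\qquad\prod_t(1-\eta^2B^2r_t^2)\ge\tfrac12.\tag{11}$$

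**Initialization.** Let $e_1,\dots,e_N$ be orthonormal. Set $u_n=e_1+\frac\delta2e_2$ and $v_1=e_1-\frac\delta2e_2$, and let the other rows be $\sqrt\delta\,e_3,\dots,\sqrt\delta\,e_N$. The pair $(u_n,v_1)$ has $p=1$ and both levels equal to $\delta$. It is the first clock. The nonzero eigenvalues of $D(0)$ are $\pm\delta$, and $\|Z_0\|_F\le2$.

If $\delta\ge\beta$, set $T=0$ and go directly to §D.4. Until then, we assume $\delta<\beta$.

**Phases.** We use $4N+2$ consecutive *phases*, ending at a time $T$. Each phase is the shortest run of steps with $\sum\tau_t\ge\Theta$. Since $(4N+2)(\Theta+1)\le5N\Theta$, we have $r_T\ge\rho$. Since $1/r_{t+1}\ge1/r_t+2\eta$, we have $T\le1/(\eta\rho)$.

Within a phase, let $x=x_t\in[0,1]$ be the elapsed fraction of its $\sum\tau_t$. In each phase, one pair is a clock and one disjoint pair receives a control
$$\gamma_0(x)\pm Ax(1-x),\qquad\gamma_0\in\{0,\ x,\ 1-x\},\qquad A\in[0,B].$$
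All other entries of $g_t$ are zero.

For $|\gamma|\le B$, the derivative of $2\log(1-\eta r_t\gamma)$ in $\gamma$ lies in $[-2\tau_t,-\tau_t/2]$. Also, $\sum\tau_tx_t(1-x_t)\ge\Theta/7$ in every phase. So as $A$ runs from $0$ to $B$, the final value of $\log p$ moves continuously and monotonically by at least
$$B\Theta/14=(N+2)\log(1/\delta).\tag{12}$$

**Bounds on the levels.** Except during the two middle phases of a transfer, defined below, the rows split into mutually orthogonal pairs and single rows. The level of a single row is its squared norm, so $\det P_t$ is the product of all levels. By the identity in (4) and by (11),
$$\delta^N/16\le\det P_t\le\delta^N.$$
We will keep every level at most $2\beta$. Every level is then at least $2\delta^N$, so each pair satisfies
$$\delta^N\le\sqrt{pq}\le\beta.\tag{13}$$
The intermediate value theorem now gives two ways to choose $A$.

- **Raising.** Apply $\gamma_0-Ax(1-x)$ to an orthogonal pair, for which $p=q$. For $A=0$, the final $p$ lies in $[\delta^{N+1},\beta]$. By (12), we can make it equal to any number in $[\beta,1]$.
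- **Lowering.** Apply $\gamma_0+Ax(1-x)$ to a pair that would end with $q<p\le1$ for $A=0$. For $A=B$ it ends with $p\le\delta^{N+2}$, so $p<q$ by (13). Hence we can make it end with $p=q$, that is, orthogonal.

### D.2 Moving imbalance between rows

Call a state *clean* if all rows are mutually orthogonal, except for the two rows of the clock. We use two operations, each of which leads from a clean state to a clean state.

**Handover (two phases).** Choose a pair disjoint from the clock. Raise it with $\gamma_0=x$ so that it ends with $p=r_t$. From then on, it is a clock.

Next, lower the old clock with $\gamma_0=1-x$. This is possible because, for $A=0$, it would end with $1\ge p\ge\rho>\beta\ge\sqrt{pq}$. A handover changes the levels only by damping.

**Transfer (four phases).** Let $(u,v)$ be disjoint from the clock, with both levels at most $\delta$. Fix a target $d\in[-\beta,\beta]$ for $a-b$.

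*Phase 1.* Raise $(u,v)$ with $\gamma_0=0$ to $p=\rho^2$. Afterwards $q\le\beta$ and $|a-b|\le\beta$, so $|u|^2,|v|^2\in[\rho^2/2,2\rho^2]$. Suppose that $d\ge a-b$. In the other case, exchange the roles of $W_1$ and $W_2$.

*Phases 2 and 3.* Choose a row $u'$ of $W_1$ that belongs neither to this pair nor to the clock. This is where we use $n,m\ge3$. Give the pair $(u',v)$ the control $A_1x(1-x)$ in Phase 2 and $-A_2x(1-x)$ in Phase 3.

For a parameter $s\in[0,1]$, choose $A_1,A_2$ so that $\sum\operatorname{artanh}|y_t|=s$ in each of the two phases. These amplitudes are $O(1/\Theta)$ and depend continuously on $s$. Over the two phases,
$$\prod(1-y_t)=\prod(1+y_t)=:\theta,\qquad\theta^2=\prod(1-y_t^2).$$
So their exact effect is $(u',v)\mapsto(\theta u',\theta v)$, while $u$ is unchanged. For the pair $(u,v)$, the product $ab$ is multiplied by $\theta^2$, and $a-b$ increases by $(1-\theta^2)|v|^2$.

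At $s=0$, this increase is zero. At $s=1$, we have $\sum|y_t|\ge1$, so $\sum y_t^2\ge1/T\ge\eta\rho$. The increase is then at least
$$\tfrac12\eta\rho\cdot\tfrac12\rho^2\ge2\beta.$$
Hence some $s$ gives exactly $a-b=d$. Since $ab\le\delta^2$, the smaller level is now at most $\delta$, and the larger lies in $[|d|,2\beta]$.

*Phase 4.* We still have $\langle u,v\rangle>0$, so we can lower $(u,v)$ with $\gamma_0=0$. The state is clean again.

A transfer changes the levels of all other rows only by damping. Throughout it, all rows outside the clock are orthogonal to the clock and have squared norm $O(\rho^2)$. Indeed, Phases 2 and 3 expand $(u',v)$ by a factor of at most $e^2$, and in Phase 4 we have $q\le p$ with $p$ decreasing.

**The schedule.** Starting with the clock $(u_n,v_1)$, perform the following operations.

1. Transfer on $(u_i,v_m)$ with $d=\beta$, for $i=1,\dots,n-1$. Hand the clock over to $(u_1,v_m)$.
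2. Transfer on $(u_n,v_j)$ with $d=-\beta$, for $j=1,\dots,m-1$. Hand the clock over to $(u_2,v_1)$.
3. Transfer on $(u_n,v_m)$ with $d=0$. Hand the clock over to $(u_n,v_m)$.

This takes $4(N-1)+6=4N+2$ phases. The rows $u_n$ and $v_m$ always receive the smaller level, and every other row belongs to the pair $(u,v)$ of exactly one transfer. So each transfer starts with both levels at most $\delta$, as required.

At time $T$, the clock $(u_n,v_m)$ has two equal levels $s_*\le\delta$. By (11), the other $N-2$ levels are at least $\beta/2$. Since $\det P_T\le\delta^N$,
$$s_*\le\delta\,\min\{1,\,2\delta/\beta\}^{(N-2)/2}.\tag{14}$$

### D.3 The trajectory varies slowly

We check conditions 1 and 2 of Lemma C.1 up to time $T$, with $w_t=W(t)/r_t$. The controls agree at the boundaries between phases. So $\|g_t\|_F\le B$ and
$$\|g_{t+1}-g_t\|_F\le\zeta\tau_t,\qquad\zeta:=(1+B)/\Theta=o(1).$$

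**Small terms.** Every pair that is a clock or takes part in a handover has $q\le\beta/\rho\le\rho^3$:

- For a clock, this follows from (13).
- During raising, $q$ starts at most $\beta$ and grows by a factor of at most $r_t/r_{t+1}$ per step.
- During lowering, $q$ increases to a final value of at most $\beta$.

Every other nonzero entry of $W(t)$ is an inner product of two rows of squared norm $O(\rho^2)$ in a transfer. These inner products and the numbers $q$ are $O(\rho^2)$, and they change by $O(\rho^2\tau_t)$ per step. Since $r_t\ge\rho$, they contribute $o(1)$ to $w_t$ and $o(1)\tau_t$ to its increment.

**Main terms.** It remains to consider $\hat p_t=p/r_t$, which equals $1$ for a clock. For a pair with control $\gamma_t$ in a handover, put $z_t=1-\gamma_t$. Then
$$\log\hat p_{t+1}-\log\hat p_t=c_t\tau_tz_t,\qquad c_t\in[\tfrac12,2],\qquad|z_{t+1}-z_t|\le\zeta\tau_t.$$

During raising, $z=(1-x)(1+Ax)\ge0$, and the phase ends with $z=0$ and $\hat p=1$. Summing over the remaining steps $k\ge t$ of the phase gives
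$$z_t^2\le\sum_k\big(2\zeta\tau_k|z_k|+\zeta^2\tau_k^2\big)\le4\zeta\log(1/\hat p_t)+\zeta^2.\tag{15}$$

During lowering, $z=x(1-A+Ax)$, and the phase starts with $z=0$ and $\hat p=1$. As long as $z_t\le0$, summing over the earlier steps gives (15) again. Once $z_t>0$, it stays positive, and $\hat p$ increases to a final value of at most $\beta/\rho$.

In every case, $\hat p_t\le1$ and $\hat p_t|z_t|=o(1)$. Hence $|\hat p_{t+1}-\hat p_t|=o(1)\tau_t$, which proves condition 2. We also get $\|w_t\|_F\le2$ and $\gamma_t\hat p_t=\hat p_t-z_t\hat p_t\ge-o(1)$. Since a clock is always present, $\langle g_t,w_t\rangle\ge1-o(1)$. This proves condition 1.

### D.4 The final decay

At time $T$, the state is clean and the clock has two equal levels $s_*$ satisfying (14). This also holds in the case $T=0$, with $s_*=\delta$. Let $E$ be the matrix unit at the position of the clock. Then $W(T)=(r_T/\kappa)E$, where $\kappa=1+o(1)\in[1,\frac43]$.

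For $t\ge T$, set $G_t=\kappa W(t)$, and redefine $r_t$ by $G_t=r_tE$. Thus $g_t=E$ and $w_t=E/\kappa$ are constant from time $T$ on. The two levels remain equal and at most $s_*$.

Put $s_t=p+q=|u|^2=|v|^2$ for this pair. By (10) and the identity $(p+q)^2=(p-q)^2+4pq$,
$$r_{t+1}=r_t\big(1+\eta^2r_t^2-2\eta\kappa s_t\big),\qquad r_t\le\kappa s_t\le r_t+2s_*.$$
By induction, $r_t$ stays positive and
$$1-2\eta r_t-4\eta s_*\le r_{t+1}/r_t\le1-\eta r_t.\tag{16}$$
These bounds also hold for $t<T$. So $r_t$ decreases to zero, and all hypotheses of Lemma C.1 hold. Our trajectory is therefore the GD trajectory of a $C^\infty$ loss whose constants $\mu,K$ depend only on $B$.

By (2), $\sigma^2_{\min}(\mathcal T_t)\le2s_t$ for $t\ge T$. Since $s_t^2\le r_t^2+s_*^2$, its limit superior is at most $2s_*$.

By (16), $1/r_{t+1}\le(1+8\eta s_*)/r_t+4\eta$, so $1/r_t\le(1+4\eta t)e^{8\eta s_*t}$. Since $\|W(t)\|_F\ge r_t/2$ for all $t$, strong convexity gives
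$$L(t)\ge\frac\mu{8(1+4\eta t)^2}\,e^{-16\eta s_*t}.$$
Finally, $\min\{1,2\delta/\beta\}\le4\rho^{-4}/(1+\eta/\delta)$. For small $\delta$, (14) therefore gives
$$16s_*\le2^{N+2}\,\delta^{-\varepsilon(N-2)/N}\,\Psi(\eta,\delta)\le\delta^{-\varepsilon}\,\Psi(\eta,\delta).$$
Both claims of the theorem follow. ∎

## E Proof of Proposition 4.1

By induction, the three groups of rows $\{u_1,u_2,v_3\}$, $\{v_1,v_2,u_3\}$ and $\{u_4,v_4\}$ remain in their mutually orthogonal initial spans. The second group stays an isometric copy of the first. Theorem 3.1 and its proof show that $L(t)\to0$ linearly and that $S_t\le\frac12$. In particular, $Z_t$ converges.

Let $U$ have rows $u_1,u_2$, and let $v=v_3$, so that $w=Uv$. Let $g=\nabla_w\ell$, and let $g^\perp$ be its rotation by a right angle. The update is $U\mapsto U-\eta gv^\top$ and $v\mapsto v-\eta U^\top g$. Put $d_t=\|U_t\|_F^2-|v_t|^2$. Since $|U^\top g|^2+|U^\top g^\perp|^2=|g|^2\|U\|_F^2$,
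$$d_{t+1}=(1-\eta^2|g_t|^2)\,d_t+\eta^2|U_t^\top g_t^\perp|^2.$$
Now $d_0>0$, $\prod(1-\eta^2|g_t|^2)\ge\frac12$ and $|U^\top g^\perp|\ge|\langle w,g^\perp\rangle|/R_1$. Hence
$$d_\infty\ge c\,\eta\,\Xi,\qquad\Xi:=\eta\sum_t\langle w_t,g_t^\perp\rangle^2.$$

**Step one: $\Xi\ge c$ for small $\delta$.** Suppose instead that $\Xi\to0$ along a sequence with $\delta\to0$, and hence with $\eta\to0$. The singular values of $G_0$ are $5,5,2.4,0$, and $G_0[4,4]=-2.4$. Fix $\nu>0$ such that $\|Z\|_F\le2\nu$ implies $\|\nabla\ell(W)-G_0\|_2\le\frac12$. Let $t_0$ be the first time with $\|Z_t\|_F\ge\nu$. It exists because $G_t\to0$, and $\|Z_{t_0}\|_F\le2\nu$.

Lemma A.2 with $\lambda=4$ and $d=1$ gives $(1+4\eta)^{2t_0}\le C/\delta$. Before time $t_0$ we have $|G_t[4,4]|\le3$. So at time $t_0$,
$$|u_4|^2+|v_4|^2\le2\delta(1+3\eta)^{2t_0}\le2\delta\,(C/\delta)^{4/5}\to0.$$
Along a subsequence, $Z_{t_0}$ converges to a nonzero point with $u_4=v_4=0$. By (7), this point has $D=0$. The next $\lfloor1/\eta\rfloor$ iterates converge uniformly to the gradient flow from this point on the time interval $[0,1]$.

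Along this flow, $\omega=0$, $U^\top U=vv^\top$ and $\langle w,g^\perp\rangle=0$. Near time zero, $v\ne0$ and $g\ne0$. Thus $U=ev^\top$ with $e=w/|w|$, and
$$\dot w=-|w|\big(g+\langle e,g\rangle e\big),\qquad g=|w|\,He-Hz.$$
Since $g$ is nonzero and parallel to $e$, the direction $e$ is constant while $|w|$ varies. It follows that both $He$ and $Hz$ are parallel to $e$. But $Hz=(3,4)^\top$ is not an eigenvector of $H$, which is a contradiction.

**Step two: the limit.** At the limit, $w=0$. So the Gram matrix of the first group is block diagonal. Its eigenvalues are those of $UU^\top$, say $a_1\ge a_2$, together with $b=|v|^2$.

Identity (4), applied to this group, gives $a_1a_2b\le\delta^3$. Step one gives $2a_1\ge d_\infty\ge c\eta$. Therefore $\min\{a_2,b\}\le C\sqrt{\delta^3/\eta}$. Because the second group is a copy of the first, $a_2$ and $b$ are eigenvalues of both $W_1W_1^\top$ and $W_2W_2^\top$. The claim now follows from (2). ∎
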